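# Contravariant Universe Subtyping, Reflected, Reified

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Hu study a core Martin-Löf type theory with natural numbers, Π types with η, cumulative universes and contravariant subtyping. They show that subtyping between well-formed types is decided by normalizing both types once and comparing the results structurally, ignoring the annotations on λs. Their proof builds a PER model, a gluing model on top of it, and a two-layer bisimulation between runs of the normalizer.

We prove the same theorem, for the same rules and the same algorithm, from one logical relation. We define semantic subtyping by four properties instead of by inference rules. Two of them say that reflection and reification give related results whether they are directed by the subtype or by the supertype. Transitivity then needs no induction on semantic types, and one lemma on Π types replaces both the realizability theorems and the bisimulation. Ignoring annotations is sound because the normalizer never reads them. The proof is self-contained. It has not been mechanized.

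## 1 Introduction

Proof assistants based on dependent type theory sort their types into universes $\mathsf{Ty}_0,\mathsf{Ty}_1,\dots$. A cumulative hierarchy lets a type be reused at higher levels, through a subtyping judgment with $\mathsf{Ty}_i\subseteq\mathsf{Ty}_{i+1}$. Kernels such as McTT [Jang et al. 2025] extend this judgment to Π types only when the input types are convertible. The contravariant rule is more generous:

$$\frac{\Gamma\vdash A'\subseteq A\qquad \Gamma,x{:}A'\vdash B\subseteq B'}{\Gamma\vdash \Pi(x{:}A).B\subseteq\Pi(x{:}A').B'}$$

Jiang and Hu [2026] decide the resulting relation with normalization by evaluation (NbE). Write $\mathsf{nbe}_\Gamma(A)$ for the normal form of the type $A$, and $W\simeq W'$ when $W$ and $W'$ differ only in the annotations on λs. Their *renormalization-free* algorithm compares the two normal forms by the rules

$$\frac{W\simeq W'\quad W\text{ is not a universe or a }\Pi}{W\preceq W'}\qquad
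\frac{i\le j}{\mathsf{Ty}_i\preceq\mathsf{Ty}_j}\qquad
\frac{W_1'\preceq W_1\quad W_2\preceq W_2'}{\Pi(x{:}W_1).W_2\preceq\Pi(x{:}W_1').W_2'}$$

Their main result is that this algorithm is sound and complete.

**Theorem 1.1 (Jiang and Hu).** *In the theory of Sec. 3, let $A$ and $B$ be types in $\Gamma$. Then $\mathsf{nbe}_\Gamma(A)$ and $\mathsf{nbe}_\Gamma(B)$ are defined, and*
$$\Gamma\vdash A\subseteq B\quad\text{if and only if}\quad \mathsf{nbe}_\Gamma(A)\preceq\mathsf{nbe}_\Gamma(B).$$

The difficulty is that the algorithm normalizes $B$ in $\Pi(x{:}A).B$ under $x:A$, while the rule considers it under $x:A'$. Jiang and Hu first verify NbE with two models, and then bridge this gap by a bisimulation. They also report an unsuccessful attempt at a semantic proof, and propose a further model whose development they leave open.

We give a semantic proof that needs only one model in total. Our contributions are the following.

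1. We define semantic subtyping by four properties, and show that the contravariant Π rule preserves them (Lemma 5.6). Completeness is one of the four.
2. We take semantic equality of types to be mutual subtyping, and let the same relation carry terms. One fundamental theorem then gives termination, soundness of NbE, and completeness of the algorithm.
3. We derive the irrelevance of annotations directly from soundness of NbE, without inverting the subtyping judgment.

Sec. 2 explains the idea. Secs. 3 and 4 fix the theory and the normalizer. Sec. 5 builds the model, and Sec. 6 proves Theorem 1.1. Sec. 7 draws consequences, Secs. 8 and 9 compare the proof with earlier work, and Sec. 10 concludes.

## 2 Bird's-eye View of the Proof

### 2.1 The Obstacle by Example

Let $A=(\mathsf{Ty}_1\to\mathsf{Nat})\to\mathsf{Ty}_0$ and $A'=(\mathsf{Ty}_0\to\mathsf{Nat})\to\mathsf{Ty}_0$, so that $A'\subseteq A$. The type $x\,(\lambda(y{:}\mathsf{Ty}_1).\mathsf{zero})$ is its own normal form under $x:A$. Under $x:A'$ it normalizes to $x\,(\lambda(y{:}\mathsf{Ty}_0).\mathsf{zero})$.

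The usual partial equivalence relation (PER) model relates two neutral values only if they read back identically, so it cannot relate these two runs. We therefore compare readbacks by $\simeq$ from the start.

### 2.2 Two Fresh Variables

NbE *reflects* a neutral $v$ into a value $\uparrow^a v$, and *reifies* a value $m$ as $\downarrow^a m$. The type tag $a$ directs η-expansion. For $a$ to be a semantic subtype of $b$, written $a\sqsubseteq b$, we ask that:

- the readbacks of $a$ and $b$ are related by $\preceq$;
- values related at $a$ are related at $b$;
- $\uparrow^a v$ and $\uparrow^b v$ are related at $b$;
- if $m$ and $m'$ are related at $a$, then $\downarrow^a m$ and $\downarrow^b m'$ read back equally up to $\simeq$.

Now compare $\Pi(a_1,F)$ with $\Pi(b_1,G)$, where $b_1\sqsubseteq a_1$. Readback opens the two binders with the same fresh variable $l$ under different tags, namely $e=\uparrow^{a_1}l$ and $e'=\uparrow^{b_1}l$. The third property says that $e$ and $e'$ are related at $a_1$. Hence
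$$F(e)\sqsubseteq F(e')\sqsubseteq G(e').$$
The first step holds because $F$ respects related arguments, and the second is the premise of the Π rule. This chain closes the gap between the two contexts.

## 3 MLTT with Contravariant Subtyping

### 3.1 Syntax

The theory is that of Jiang and Hu. Variables are de Bruijn indices, which we usually display as names.

$$\begin{aligned}
A,B,M,N::={}& x_d\mid\mathsf{Ty}_i\mid\mathsf{Nat}\mid\mathsf{zero}\mid\mathsf{succ}\,M\mid\mathsf{rec}(x.A,M_z,yr.M_s,N)\\
&\mid\Pi(x{:}A).B\mid\lambda(x{:}A).M\mid M\,N\mid M[\sigma]\\
\sigma,\delta::={}&\mathsf{id}\mid\mathsf{wk}\mid\sigma\circ\delta\mid(\sigma,M)
\end{aligned}$$

A *neutral form* is a variable, or an application or recursor whose principal argument is neutral and whose other components are normal. *Normal forms* $V,W$ are generated from neutral forms by $\mathsf{Ty}_i$, $\mathsf{Nat}$, $\mathsf{zero}$, $\mathsf{succ}$, Π and λ. We write $B[N]$ for $B[\mathsf{id},N]$ and $\mathsf q\sigma$ for $(\sigma\circ\mathsf{wk},x_0)$.

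### 3.2 Judgments

The rules for contexts, typing and conversion ($\approx$) are in Appendix A. We call $A$ a *type* in $\Gamma$ if $\Gamma\vdash A:\mathsf{Ty}_i$ for some $i$. Subtyping is generated by four rules:

- $\Gamma\vdash A\subseteq B$ if $\Gamma\vdash A\approx B:\mathsf{Ty}_i$ and $\Gamma\vdash B:\mathsf{Ty}_i$;
- transitivity;
- $\Gamma\vdash\mathsf{Ty}_i\subseteq\mathsf{Ty}_j$ if $\vdash\Gamma$ and $i<j$;
- the Π rule of Sec. 1, with the further premises $\Gamma\vdash A,A':\mathsf{Ty}_i$, $\ \Gamma,x{:}A\vdash B:\mathsf{Ty}_i$ and $\Gamma,x{:}A'\vdash B':\mathsf{Ty}_i$.

Context subtyping relates the empty context to itself. It derives $\vdash(\Gamma,x{:}A)\subseteq(\Theta,x{:}B)$ from $\vdash\Gamma\subseteq\Theta$, $\ \Gamma\vdash A:\mathsf{Ty}_i$, $\ \Theta\vdash B:\mathsf{Ty}_i$ and $\Gamma\vdash A\subseteq B$. The *subsumption* rules move a typing or an equation to a larger type, or, for substitutions, to a larger context. Each has the well-formedness of the target as a premise.

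We write $\Delta\ge\Gamma$ if $\Delta$ is well-formed and has $\Gamma$ as a prefix. Expressions of $\Gamma$ are used in $\Delta$ without writing the weakening. All our relations respect conversion of terms, so we apply the substitution axioms silently. We also raise finitely many types to a common level without comment.

### 3.3 Syntactic Properties

**Lemma 3.1.**

1. *(Substitution) If $\Gamma\vdash A\subseteq B$ and $\Delta\vdash\sigma:\Gamma$, then $\Delta\vdash A[\sigma]\subseteq B[\sigma]$.*
2. *(Narrowing) If $\vdash\Delta\subseteq\Gamma$, every judgment derivable in $\Gamma$ is derivable in $\Delta$.*
3. *(Presupposition) The contexts and types in a derivable judgment are well-formed, and both sides of an equation have the stated type.*
4. *(Generation) If $\Pi(x{:}A).B$ is typable in $\Gamma$, then $A$ is a type in $\Gamma$ and $B$ is a type in $\Gamma,x{:}A$. If $\mathsf{succ}\,M$ is typable, then $M:\mathsf{Nat}$.*

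*Proof.* These are the usual rule inductions. A preliminary one shows that contexts are well-formed and that the right side of a subtyping is a type. Reflexivity of $\approx$ follows from $M[\mathsf{id}]\approx M$ and $\sigma\circ\mathsf{id}\approx\sigma$.

For (1), push $\sigma$ through $\mathsf{Ty}_i$ and Π by the axioms, and use $\mathsf q\sigma$ under the binder.

For (2), reapply each rule, extending both contexts by the same type under a binder. Only the rules for variables, $\mathsf{id}$ and $\mathsf{wk}$ consult the context. There $\Delta$ yields a smaller context, or a smaller type by (1) with $\sigma=\mathsf{wk}$, and subsumption restores the original.

For (3), type each side by the typing rules and convert its type by the substitution axioms and congruences. In a congruence under a binder, (2) moves the right side into its own context.

For (4), look at the last rule that is not subsumption. ∎

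## 4 NbE and the Comparison of Normal Forms

The normalizer is also that of Jiang and Hu. Values and neutral values are

$$a,b,c,m,n::=\mathsf U_i\mid\mathsf N\mid\mathsf{ze}\mid\mathsf{su}\,m\mid\Pi(a,F)\mid\Lambda F\mid\ \uparrow^a v\qquad
v::=l_k\mid v\,(\downarrow^a m)\mid\mathsf{rec}(P,m,S,v).$$

An environment $\rho$ is a sequence of values. The environment $(\rho,n)$ puts $n$ at index 0, and $\rho^-$ drops index 0. The letters $F,G,P,S$ range over closures $\langle M,\rho\rangle$. We use closures as partial functions: $F(n)=[\![M]\!](\rho,n)$, and $S(n,m)=[\![M]\!]((\rho,n),m)$.

**Evaluation** sends $\mathsf{Ty}_i,\mathsf{Nat},\mathsf{zero},\mathsf{succ}$ to $\mathsf U_i,\mathsf N,\mathsf{ze},\mathsf{su}$. Its other clauses are as follows. All operations are partial and strict.

$$\begin{gathered}
[\![x_d]\!]\rho=\rho(d)\qquad [\![M\,N]\!]\rho=[\![M]\!]\rho\cdot[\![N]\!]\rho\qquad [\![M[\sigma]]\!]\rho=[\![M]\!]([\![\sigma]\!]\rho)\\
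[\![\Pi(x{:}A).B]\!]\rho=\Pi([\![A]\!]\rho,\langle B,\rho\rangle)\qquad [\![\lambda(x{:}A).M]\!]\rho=\Lambda\langle M,\rho\rangle\\
[\![\mathsf{rec}(x.A,M_z,yr.M_s,N)]\!]\rho=\mathrm{Rec}(\langle A,\rho\rangle,[\![M_z]\!]\rho,\langle M_s,\rho\rangle,[\![N]\!]\rho)\\
[\![\mathsf{id}]\!]\rho=\rho\quad[\![\mathsf{wk}]\!]\rho=\rho^-\quad[\![\sigma\circ\delta]\!]\rho=[\![\sigma]\!]([\![\delta]\!]\rho)\quad[\![(\sigma,M)]\!]\rho=([\![\sigma]\!]\rho,[\![M]\!]\rho)\\
\Lambda F\cdot n=F(n)\qquad(\uparrow^{\Pi(a,F)}v)\cdot n=\ \uparrow^{F(n)}(v\,(\downarrow^a n))\\
\mathrm{Rec}(P,m,S,\mathsf{ze})=m\qquad\mathrm{Rec}(P,m,S,\mathsf{su}\,n)=S(n,\mathrm{Rec}(P,m,S,n))\\
\mathrm{Rec}(P,m,S,\uparrow^c v)=\ \uparrow^{P(\uparrow^c v)}\mathsf{rec}(P,m,S,v)
\end{gathered}$$

**Readback** $\lceil\cdot\rceil_z$ at depth $z$ applies to three sorts of objects: type values, reified values and neutral values. An omitted subscript is $z$, and $e=\uparrow^a l_z$.

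$$\begin{gathered}
\lceil\mathsf U_i\rceil=\mathsf{Ty}_i\quad\lceil\mathsf N\rceil=\mathsf{Nat}\quad\lceil\uparrow^c v\rceil=\lceil v\rceil\quad\lceil\Pi(a,F)\rceil=\Pi(x{:}\lceil a\rceil).\lceil F(e)\rceil_{z+1}\\
\lceil\downarrow^{\mathsf U_i}a\rceil=\lceil a\rceil\qquad\lceil\downarrow^{\Pi(a,F)}m\rceil=\lambda(x{:}\lceil a\rceil).\lceil\downarrow^{F(e)}(m\cdot e)\rceil_{z+1}\\
\lceil\downarrow^{\mathsf N}\mathsf{ze}\rceil=\mathsf{zero}\qquad\lceil\downarrow^{\mathsf N}\mathsf{su}\,m\rceil=\mathsf{succ}\lceil\downarrow^{\mathsf N}m\rceil\\
\lceil\downarrow^b\uparrow^c v\rceil=\lceil v\rceil\quad\text{if $b$ is $\mathsf N$ or a reflected neutral}\\
\lceil l_k\rceil=x_{z-k-1}\qquad\lceil v\,(\downarrow^a m)\rceil=\lceil v\rceil\,\lceil\downarrow^a m\rceil\\
\lceil\mathsf{rec}(P,m,S,v)\rceil=\mathsf{rec}\big(x.\lceil P(p)\rceil_{z+1},\ \lceil\downarrow^{P(\mathsf{ze})}m\rceil,\ yr.\lceil\downarrow^{P(\mathsf{su}\,p)}S(p,s)\rceil_{z+2},\ \lceil v\rceil\big)
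\end{gathered}$$

In the last line, $p=\uparrow^{\mathsf N}l_z$ and $s=\uparrow^{P(p)}l_{z+1}$. We write $\lceil\cdot\rceil_\Delta$ for readback at depth $|\Delta|$.

Fix an initial environment for the empty context, and put $\rho_{\Gamma,x:A}=(\rho_\Gamma,\uparrow^{[\![A]\!]\rho_\Gamma}l_{|\Gamma|})$. Then $\mathsf{nbe}_\Gamma(A)=\lceil[\![A]\!]\rho_\Gamma\rceil_\Gamma$.

**Lemma 4.1.**

1. *The relation $\preceq$ is transitive.*
2. *If $A\simeq A'$, then $\mathsf{nbe}_\Gamma(A)=\mathsf{nbe}_\Gamma(A')$ whenever both are defined.*

*Proof.* (1) Related forms are both universes, both Π types, or both neither. Induct on the middle form.

(2) Let $M^\circ$ replace every annotation in $M$ by $\mathsf{Nat}$, and extend this operation to values through their closures. No clause above reads an annotation. By induction on the computation, evaluation therefore commutes with $(\cdot)^\circ$, and $\lceil d^\circ\rceil=\lceil d\rceil$ whenever the latter is defined. So $\mathsf{nbe}_\Gamma(A)=\lceil[\![A^\circ]\!]\rho_\Gamma^\circ\rceil_\Gamma$, and $A^\circ=A'^\circ$. ∎

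## 5 A Kripke Model and its Fundamental Theorem

### 5.1 The Model

**Definition 5.1 (Reading back to a term).** For objects $d,d'$ of the same sort, $\Gamma\vdash M\lhd d,d':A$ means the following. For every $\Delta\ge\Gamma$, the readbacks $\lceil d\rceil_\Delta$ and $\lceil d'\rceil_\Delta$ are defined, are related by $\simeq$, and are both convertible to $M$ at type $A$ in $\Delta$.

This relation is symmetric and transitive in $d,d'$. It is preserved by extending $\Gamma$, converting $M$ and enlarging $A$. For any type $A$ in $\Gamma$,
$$\Gamma,x{:}A\vdash x\lhd l_{|\Gamma|},l_{|\Gamma|}:A.\tag{V}$$

Definition 5.3 will single out certain values as *codes* of level $i$ in $\Gamma$. A code $a$ comes with two things.

- It has a *representative*, a term $A$ with $\Gamma\vdash A\lhd a,a:\mathsf{Ty}_i$. All representatives are convertible to $\lceil a\rceil_\Gamma$, so in a syntactic judgment we let $a$ stand for any of them.
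- For each $\Delta\ge\Gamma$ it has a set $\mathrm{El}_\Delta(a)$ of triples $(M;m,m')$. Read such a triple as "$m$ and $m'$ are related values of the term $M$".

**Definition 5.2 (Semantic subtyping).** For codes $a,b$ in $\Gamma$, we have $a\sqsubseteq b$ in $\Gamma$ if $\Gamma\vdash a\subseteq b$ and the following hold for all $\Delta\ge\Gamma$.

- *Comparison:* $\lceil a\rceil_\Delta\preceq\lceil b\rceil_\Delta$.
- *Inclusion:* $\mathrm{El}_\Delta(a)\subseteq\mathrm{El}_\Delta(b)$.
- *Reflection:* if $\Delta\vdash M\lhd v,v':a$, then $(M;\uparrow^a v,\uparrow^b v')\in\mathrm{El}_\Delta(b)$.
- *Reification:* if $(M;m,m')\in\mathrm{El}_\Delta(a)$, then $\Delta\vdash M\lhd\ \downarrow^a m,\downarrow^b m':b$.

The set $\mathcal U_i(\Gamma)$ consists of the triples $(A;a,a')$ such that $a,a'$ are codes of level $i$ in $\Gamma$, $\ \Gamma\vdash A\lhd a,a':\mathsf{Ty}_i$, and $a\sqsubseteq a'\sqsubseteq a$ in $\Gamma$.

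**Definition 5.3 (Codes).** A value $a$ is a code of level $i$ in $\Gamma$ if there is an $A$ with $\Gamma\vdash A\lhd a,a:\mathsf{Ty}_i$ for which one of these clauses applies.

- *Base.* The value $a$ is $\mathsf N$ or a reflected neutral. Then $(M;m,m')\in\mathrm{El}_\Delta(a)$ iff $\Delta\vdash M\lhd\ \downarrow^a m,\downarrow^a m':a$.
- *Universe.* We have $a=\mathsf U_j$ with $j<i$. Then $\mathrm{El}_\Delta(a)=\mathcal U_j(\Delta)$.
- *Π.* We have $a=\Pi(a_1,F)$ and $A=\Pi(x{:}A_1).A_2$, where $\Gamma,x{:}A_1\vdash A_2:\mathsf{Ty}_i$, $\ (A_1;a_1,a_1)\in\mathcal U_i(\Gamma)$, and
$$(A_2[N];F(n),F(n'))\in\mathcal U_i(\Delta)\quad\text{for all }\Delta\ge\Gamma,\ (N;n,n')\in\mathrm{El}_\Delta(a_1).$$
Then $(M;m,m')\in\mathrm{El}_\Delta(a)$ iff $\Delta\vdash M:a$ and
$$(M\,N;m\cdot n,m'\cdot n')\in\mathrm{El}_{\Delta'}(F(n))\quad\text{for all }\Delta'\ge\Delta,\ (N;n,n')\in\mathrm{El}_{\Delta'}(a_1).$$

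Here and below, an assertion includes that the values it mentions are defined.

This is an inductive-recursive definition inside a recursion on $i$. The Π clause uses $\mathcal U_i$, and hence $\sqsubseteq$ and $\mathrm{El}$, only at codes generated earlier. In set theory one takes, following Allen [1987], the least set of tuples $(\Gamma,a,(\mathrm{El}_\Delta(a))_{\Delta\ge\Gamma})$ closed under the clauses. The next lemma shows that it is the graph of a function.

**Lemma 5.4 (Closure properties).**

1. *The set $\mathrm{El}_\Delta(a)$ depends only on $\Delta$ and $a$. Codes remain codes at higher levels and in longer contexts. Thus $\mathcal U_i(\Gamma)\subseteq\mathcal U_j(\Delta)$ for $i\le j$ and $\Delta\ge\Gamma$.*
2. *The set $\mathrm{El}_\Delta(a)$ grows with $\Delta$, and for a fixed term it is symmetric and transitive in the two values. Its terms have type $a$ and may be replaced by terms convertible at $a$.*
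3. *The relation $\sqsubseteq$ is transitive. Hence $\mathcal U_i(\Delta)$ also has the properties in (2), at type $\mathsf{Ty}_i$.*

*Proof.* Induct on the level and, for (1) and (2), on the generation of the code.

(1) The head of $a$ selects the clause. The formula for $\mathrm{El}_\Delta(a)$ does not depend on $i$, $\Gamma$ or the representative. All premises persist at higher levels and in longer contexts.

(2) Base codes inherit these properties from $\lhd$, and universes get them from (3) at a lower level. For Π, growth and typing are built in, and conversion follows by congruence of application. Given $(N;n,n')\in\mathrm{El}(a_1)$, Inclusion in both directions gives $\mathrm{El}(F(n))=\mathrm{El}(F(n'))$. Symmetry then follows by testing at $(n',n)$, and transitivity by testing at $(n,n)$ and $(n,n')$.

(3) Let $a\sqsubseteq b\sqsubseteq c$. Syntactic subtyping, Comparison and Inclusion compose. For Reflection, chain $(M;\uparrow^a v,\uparrow^b v')$ and $(M;\uparrow^b v',\uparrow^c v')$ in $\mathrm{El}(c)$. For Reification, note that $(M;m',m')\in\mathrm{El}(b)$, and chain $M\lhd\ \downarrow^a m,\downarrow^b m'$ and $M\lhd\ \downarrow^b m',\downarrow^c m'$ at type $c$. ∎

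We use this lemma freely. All hypotheses below persist under context extension. So when a goal quantifies over extensions, we rename the extension to $\Delta$, and we omit the subscript when it is clear.

### 5.2 The Type Formers

**Lemma 5.5 (Base types and universes).**

1. *We have $(\mathsf{Nat};\mathsf N,\mathsf N)\in\mathcal U_i(\Gamma)$. If $\Gamma\vdash A\lhd v,v':\mathsf{Ty}_i$, then $(A;\uparrow^c v,\uparrow^{c'}v')\in\mathcal U_i(\Gamma)$ for all $c,c'$.*
2. *If $j\le k$, then $\mathsf U_j\sqsubseteq\mathsf U_k$. Hence $(\mathsf{Ty}_j;\mathsf U_j,\mathsf U_j)\in\mathcal U_i(\Gamma)$ for $j<i$.*

*Proof.* (1) The two values $a,a'$ are base codes with a common representative, and $\lceil\downarrow^a m\rceil=\lceil\downarrow^{a'}m\rceil$ for all $m$. This gives Inclusion and Reification in both directions. Reflection holds because $\lceil\downarrow^a\uparrow^b u\rceil=\lceil u\rceil$ for every tag $b$ and neutral $u$. Comparison is the first rule of $\preceq$.

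(2) Syntactic subtyping and Comparison are immediate, and Inclusion is Lemma 5.4(1). Reflection is part (1) followed by Inclusion. Reification holds because $\lceil\downarrow^{\mathsf U_j}a\rceil=\lceil a\rceil$ whatever $j$ is. ∎

The next lemma is the core of the proof.

**Lemma 5.6 (Π subtyping).** *Let $a=\Pi(a_1,F)$ and $b=\Pi(b_1,G)$ be codes in $\Gamma$ with $\Gamma\vdash a\subseteq b$. Suppose that $b_1\sqsubseteq a_1$ in $\Gamma$, and that $F(n)\sqsubseteq G(n)$ in $\Delta$ whenever $\Delta\ge\Gamma$ and $(N;n,n)\in\mathrm{El}_\Delta(b_1)$. Then $a\sqsubseteq b$ in $\Gamma$.*

*Proof.* Let $\Pi(x{:}A_1).A_2$ and $\Pi(x{:}B_1).B_2$ be the representatives given by Definition 5.3. That definition also gives $a_1\sqsubseteq a_1$ and $b_1\sqsubseteq b_1$, and says that $F$ and $G$ send related arguments to mutual subtypes. Fix $\Delta\ge\Gamma$.

*Inclusion.* Let $(M;m,m')\in\mathrm{El}(a)$. Then $M:b$ by subsumption. Any $(N;n,n')\in\mathrm{El}(b_1)$ lies in $\mathrm{El}(a_1)$, so
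$$(M\,N;m\cdot n,m'\cdot n')\in\mathrm{El}(F(n))\subseteq\mathrm{El}(G(n)).$$

*Reflection.* Let $M\lhd v,v':a$, so that again $M:b$. Let $(N;n,n')\in\mathrm{El}(b_1)$. Reification for $b_1\sqsubseteq a_1$, applied to $(N;n',n)$, gives $N\lhd\ \downarrow^{b_1}n',\downarrow^{a_1}n:A_1$. By symmetry and congruence of application,
$$M\,N\ \lhd\ v\,(\downarrow^{a_1}n),\ v'\,(\downarrow^{b_1}n')\ :\ A_2[N].$$
Now $A_2[N]$ represents $F(n)$, and $F(n)\sqsubseteq G(n)\sqsubseteq G(n')$. Reflection for $F(n)\sqsubseteq G(n')$ gives
$$\big(M\,N;\ \uparrow^{F(n)}(v\,(\downarrow^{a_1}n)),\ \uparrow^{G(n')}(v'\,(\downarrow^{b_1}n'))\big)\in\mathrm{El}(G(n'))=\mathrm{El}(G(n)).$$
These two values are $(\uparrow^a v)\cdot n$ and $(\uparrow^b v')\cdot n'$, as required.

*Comparison.* Put $\Delta'=\Delta,x{:}B_1$, $\ e=\uparrow^{a_1}l_{|\Delta|}$ and $e'=\uparrow^{b_1}l_{|\Delta|}$. Apply Reflection for $b_1\sqsubseteq a_1$ and for $b_1\sqsubseteq b_1$ to (V). With symmetry, this gives $(x;e,e')\in\mathrm{El}_{\Delta'}(a_1)$ and $(x;e',e')\in\mathrm{El}_{\Delta'}(b_1)$. Therefore
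$$F(e)\sqsubseteq F(e')\sqsubseteq G(e')\quad\text{in }\Delta'.\tag{$\star$}$$
Comparison for $b_1\sqsubseteq a_1$ and for $(\star)$ now yields
$$\lceil a\rceil_\Delta=\Pi(x{:}\lceil a_1\rceil_\Delta).\lceil F(e)\rceil_{\Delta'}\ \preceq\ \Pi(x{:}\lceil b_1\rceil_\Delta).\lceil G(e')\rceil_{\Delta'}=\lceil b\rceil_\Delta.$$

*Reification.* Let $(M;m,m')\in\mathrm{El}_\Delta(a)$. Then $(M\,x;m\cdot e,m'\cdot e')\in\mathrm{El}_{\Delta'}(F(e))$, and Reification for $(\star)$ gives
$$\Delta'\vdash M\,x\ \lhd\ \downarrow^{F(e)}(m\cdot e),\ \downarrow^{G(e')}(m'\cdot e')\ :\ B_2.$$
These two objects read back to the bodies of the abstractions $\lceil\downarrow^a m\rceil_\Delta$ and $\lceil\downarrow^b m'\rceil_\Delta$. So the abstractions are defined and related by $\simeq$. By η and congruence of λ,
$$\Delta\vdash M\approx\lambda(x{:}B_1).M\,x\approx\lceil\downarrow^b m'\rceil_\Delta:b.$$
The hypotheses of the lemma also hold with $a$ in place of $b$. The same calculation, applied to $(M;m,m)$, therefore gives $M\approx\lceil\downarrow^a m\rceil_\Delta$ at type $a$, and so at type $b$. ∎

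**Lemma 5.7 (Π formation).** *Let $\Gamma,x{:}A_1\vdash A_2:\mathsf{Ty}_i$ and $(A_1;a_1,a_1')\in\mathcal U_i(\Gamma)$. Suppose that $(A_2[N];F(n),F'(n'))\in\mathcal U_i(\Delta)$ for all $\Delta\ge\Gamma$ and $(N;n,n')\in\mathrm{El}_\Delta(a_1)$. Then*
$$(\Pi(x{:}A_1).A_2;\ \Pi(a_1,F),\ \Pi(a_1',F'))\in\mathcal U_i(\Gamma).$$

*Proof.* In $\Delta,x{:}A_1$, Reflection for $a_1\sqsubseteq a_1'$ relates the two fresh variables $e,e'$ in $\mathrm{El}(a_1')=\mathrm{El}(a_1)$. So $A_2\lhd F(e),F'(e'):\mathsf{Ty}_i$, and congruence gives $\Pi(x{:}A_1).A_2\lhd\Pi(a_1,F),\Pi(a_1',F'):\mathsf{Ty}_i$.

By symmetry and transitivity of $\mathcal U_i$, each of $F$ and $F'$ respects related arguments. So both values are codes, and Lemma 5.6 applies in both directions. ∎

**Lemma 5.8 (Recursor).** *Let $A,M_z,M_s$ satisfy the premises of the typing rule for $\mathsf{rec}$ in $\Gamma$ at level $i$, and write $R(N)$ for $\mathsf{rec}(x.A,M_z,yr.M_s,N)$. Suppose that for all $\Delta\ge\Gamma$ and $(N;n,n')\in\mathrm{El}_\Delta(\mathsf N)$:*

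- *(a) $(A[N];P(n),P'(n'))\in\mathcal U_i(\Delta)$;*
- *(b) $(M_z;m,m')\in\mathrm{El}_\Delta(P(\mathsf{ze}))$;*
- *(c) $(M_s[\mathsf{id},N,K];S(n,k),S'(n',k'))\in\mathrm{El}_\Delta(P(\mathsf{su}\,n))$ whenever $(K;k,k')\in\mathrm{El}_\Delta(P(n))$.*

*Then $(R(N);\mathrm{Rec}(P,m,S,n),\mathrm{Rec}(P',m',S',n'))\in\mathrm{El}_\Delta(P(n))$ for all such $\Delta$ and $(N;n,n')$.*

*Proof.* Since $\lceil\downarrow^{\mathsf N}n\rceil\simeq\lceil\downarrow^{\mathsf N}n'\rceil$, the values $n,n'$ are both zero, both successors, or both reflected neutrals. Induct on $n$.

If they are zero, then $R(N)\approx M_z$ and (b) applies.

Suppose they are $\mathsf{su}\,n_0$ and $\mathsf{su}\,n_0'$. Let $N_0=\mathsf{rec}(x.\mathsf{Nat},\mathsf{zero},yr.y,N)$ be the predecessor of $N$. Whenever $N\approx\mathsf{succ}\,W$, generation and β give $N_0\approx W$. Hence $(N_0;n_0,n_0')\in\mathrm{El}(\mathsf N)$ and $N\approx\mathsf{succ}\,N_0$. Apply the induction hypothesis, then (c), and convert $M_s[\mathsf{id},N_0,R(N_0)]$ to $R(N)$.

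Suppose they are $\uparrow^c v$ and $\uparrow^{c'}v'$. By Reflection for $P(n)\sqsubseteq P'(n')$, it suffices to show
$$R(N)\lhd\mathsf{rec}(P,m,S,v),\mathsf{rec}(P',m',S',v'):A[N].$$
This follows by congruence of $\mathsf{rec}$ once $\lhd$ holds for the four components. Put $z=|\Delta|$ and $p=\uparrow^{\mathsf N}l_z$.

- For the motive, apply (a) to $(y;p,p)$ in $\Delta,y{:}\mathsf{Nat}$.
- For the base case, apply Reification for $P(\mathsf{ze})\sqsubseteq P'(\mathsf{ze})$ to (b).
- For the step, work in $\Delta,y{:}\mathsf{Nat},r{:}A[y]$. Reflection for $P(p)\sqsubseteq P'(p)$ puts $(r;\uparrow^{P(p)}l_{z+1},\uparrow^{P'(p)}l_{z+1})$ in $\mathrm{El}(P(p))$. Apply (c), and then Reification for $P(\mathsf{su}\,p)\sqsubseteq P'(\mathsf{su}\,p)$.
- For the scrutinee, $N\lhd v,v':\mathsf{Nat}$ holds by assumption. ∎

### 5.3 The Fundamental Theorem

Let $\mathrm{Env}_\Delta(\Gamma)$ consist of the triples $(\sigma;\rho,\rho')$ with $\Delta\vdash\sigma:\Gamma$ that, when $\Gamma=\Gamma_0,x{:}A$, also satisfy:

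- $(\mathsf{wk}\circ\sigma;\rho^-,\rho'^-)\in\mathrm{Env}_\Delta(\Gamma_0)$;
- $(A[\mathsf{wk}\circ\sigma];[\![A]\!]\rho^-,[\![A]\!]\rho'^-)\in\mathcal U_i(\Delta)$ for some $i$;
- $(x_0[\sigma];\rho(0),\rho'(0))\in\mathrm{El}_\Delta([\![A]\!]\rho^-)$.

By induction on $\Gamma$, this set grows with $\Delta$, is symmetric and transitive in the environments, and respects conversion of $\sigma$.

Call $A$ *valid* in $\Gamma$ if there is an $i$ such that $\Gamma\vdash A:\mathsf{Ty}_i$ and $(A[\sigma];[\![A]\!]\rho,[\![A]\!]\rho')\in\mathcal U_i(\Delta)$ for all $\Delta$ and all $(\sigma;\rho,\rho')\in\mathrm{Env}_\Delta(\Gamma)$. For valid $A$ and any such triple,
$$(N;n,n')\in\mathrm{El}_\Delta([\![A]\!]\rho)\ \Longrightarrow\ ((\sigma,N);(\rho,n),(\rho',n'))\in\mathrm{Env}_\Delta(\Gamma,x{:}A).\tag{E}$$
A context is valid if each entry is valid in the prefix before it.

**Theorem 5.9 (Fundamental theorem).** *If $\vdash\Gamma$, or if any judgment is derivable in $\Gamma$, then $\Gamma$ is valid. Moreover, for all $(\sigma;\rho,\rho')\in\mathrm{Env}_\Delta(\Gamma)$:*

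1. *if $\Gamma\vdash M\approx M':A$, then $A$ is valid and $(M[\sigma];[\![M]\!]\rho,[\![M']\!]\rho')\in\mathrm{El}_\Delta([\![A]\!]\rho)$;*
2. *if $\Gamma\vdash\delta\approx\delta':\Theta$, then $(\delta\circ\sigma;[\![\delta]\!]\rho,[\![\delta']\!]\rho')\in\mathrm{Env}_\Delta(\Theta)$;*
3. *if $\Gamma\vdash A\subseteq B$, then $[\![A]\!]\rho\sqsubseteq[\![B]\!]\rho$ in $\Delta$;*
4. *if $\vdash\Gamma\subseteq\Theta$, then $(\sigma;\rho,\rho')\in\mathrm{Env}_\Delta(\Theta)$.*

*Items (1) and (2) also hold for the typing judgments, with $M'=M$ and $\delta'=\delta$.*

*Proof.* We use simultaneous induction on derivations. For a premise $\Gamma\vdash A:\mathsf{Ty}_i$, item (1) says that $A$ is valid. This settles context formation. Every rule concluding a judgment in $\Gamma$ inherits the validity of $\Gamma$ from a premise.

*Symmetry and transitivity of $\approx$.* For symmetry, use the hypothesis at $(\sigma;\rho',\rho)$. For transitivity, use the hypotheses at $(\sigma;\rho,\rho')$ and $(\sigma;\rho',\rho')$. Lemma 5.4 concludes, since validity gives $\mathrm{El}([\![A]\!]\rho)=\mathrm{El}([\![A]\!]\rho')$. In particular, (1) for $M,M'$ implies (1) for $M,M$, and likewise for (2).

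*Typing rules and their congruences.* We treat each pair together.

- For $\mathsf{id}$, $\mathsf{wk}$, composition and $M[\delta]$, unfold the definitions and compose the hypotheses. Extension is (E). In the same way, $A[\delta]$ is valid when $A$ is valid and $\delta$ satisfies (2). This covers the result types of variables, applications and recursors.
- For variables, induct on the lookup. The case of $x_0$ is part of the definition of $\mathrm{Env}$.
- For constants and $\mathsf{succ}$, use Lemma 5.5 and the definition of $\mathrm{El}(\mathsf N)$.
- For $\Pi(x{:}A).B$, apply Lemma 5.7 to $A[\sigma]$ and $B[\mathsf q\sigma]$. By (E), its last hypothesis is the induction hypothesis for the output type.
- For $\lambda(x{:}A).M$, the previous case shows that its type is valid. Given related arguments $(N;n,n')$, use the hypothesis for the body at the triple (E), and convert $M[\sigma,N]$ to $(\lambda(x{:}A).M)[\sigma]\,N$.
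- For $M\,N$, use the definition of $\mathrm{El}$ at $\Pi([\![A]\!]\rho,F)$, noting that $F([\![N]\!]\rho)=[\![B[N]]\!]\rho$.
- For $\mathsf{rec}$, apply Lemma 5.8 to $A[\mathsf q\sigma]$, $M_z[\sigma]$ and $M_s[\mathsf{qq}\sigma]$. By (E), conditions (a)–(c) are the induction hypotheses.

*Axioms $L\approx L'$.* The premises are those that type $L$, so the cases above give the claim with $L$ on both sides. The simplifications of the type listed in Appendix A do not change its value. It remains to replace $[\![L]\!]\rho'$ by $[\![L']\!]\rho'$. Unfolding evaluation shows that these are identical, except for four axioms.

- Three push a substitution $\delta$ into Π, λ or $\mathsf{rec}$. Here a closure $\langle B,[\![\delta]\!]\rho'\rangle$ becomes $\langle B[\mathsf q\delta],\rho'\rangle$, with $\mathsf{qq}\delta$ for the step of a recursor. The two closures define the same partial function. Lemmas 5.7 and 5.8 and the λ case use closures only as partial functions, so the argument for $L$ applies unchanged.
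- The fourth is η. Here $[\![L']\!]\rho'\cdot n=[\![L]\!]\rho'\cdot n$ for all $n$, and $\mathrm{El}$ at a Π code inspects values only by applying them.

*Subtyping.* The conversion rule follows from (1) at $(\sigma;\rho,\rho)$ and the definition of $\mathcal U_i$. Transitivity is Lemma 5.4(3), and the universe rule is Lemma 5.5(2).

In the Π rule, both sides evaluate to codes by the typing premises and Lemma 5.7. Their representatives are syntactic subtypes by Lemma 3.1(1). The two subtyping premises, the second used at the triple (E), supply the other hypotheses of Lemma 5.6.

*Context subtyping and subsumption.* For (4), use the hypothesis on the tail, the validity of the new last entry, and Inclusion on the head. Subsumption for terms is Inclusion, the target type being valid by its premise. Subsumption for substitutions is (4). ∎

## 6 The Renormalization-Free Algorithm and its Correctness Proof

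**Lemma 6.1 (Normalization).** *Let $\vdash\Gamma$.*

1. *We have $(\mathsf{id};\rho_\Gamma,\rho_\Gamma)\in\mathrm{Env}_\Gamma(\Gamma)$.*
2. *If $\Gamma\vdash A:\mathsf{Ty}_i$, then $\mathsf{nbe}_\Gamma(A)$ is defined and $\Gamma\vdash A\approx\mathsf{nbe}_\Gamma(A):\mathsf{Ty}_i$.*
3. *Types $A\simeq A'$ in $\Gamma$ are convertible.*

*Proof.* (1) Induct on the context. For $\Gamma,x{:}A$, the type $A$ is valid, so $a=[\![A]\!]\rho_\Gamma$ satisfies $a\sqsubseteq a$. Apply Reflection to (V), then (E), and use $(\mathsf{wk},x_0)\approx\mathsf{id}$.

(2) By (1) and Theorem 5.9, $(A;[\![A]\!]\rho_\Gamma,[\![A]\!]\rho_\Gamma)\in\mathcal U_i(\Gamma)$. Unfold $\lhd$.

(3) By (2) and Lemma 4.1(2), $A\approx\mathsf{nbe}_\Gamma(A)=\mathsf{nbe}_\Gamma(A')\approx A'$. ∎

### 6.1 Soundness

**Theorem 6.2 (Soundness).** *If $W,W'$ are types in $\Gamma$ and $W\preceq W'$, then $\Gamma\vdash W\subseteq W'$. Consequently, if $A,B$ are types in $\Gamma$ and $\mathsf{nbe}_\Gamma(A)\preceq\mathsf{nbe}_\Gamma(B)$, then $\Gamma\vdash A\subseteq B$.*

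*Proof.* Induct on $W\preceq W'$, for all $\Gamma$. The first rule is Lemma 6.1(3), and the universe rule is immediate.

In the Π rule, generation shows that the four components are types. The induction hypothesis gives $\Gamma\vdash W_1'\subseteq W_1$. By narrowing, $W_2$ is then a type in $\Gamma,x{:}W_1'$, where the induction hypothesis gives $W_2\subseteq W_2'$. Apply the Π rule of subtyping.

The consequence follows from Lemma 6.1(2). ∎

### 6.2 Completeness

**Theorem 6.3 (Completeness).** *If $\Gamma\vdash A\subseteq B$, then $\mathsf{nbe}_\Gamma(A)\preceq\mathsf{nbe}_\Gamma(B)$.*

*Proof.* By Lemma 6.1(1) and Theorem 5.9(3), $[\![A]\!]\rho_\Gamma\sqsubseteq[\![B]\!]\rho_\Gamma$ in $\Gamma$. Apply Comparison. ∎

Together with Lemma 6.1(2), these two theorems prove Theorem 1.1.

## 7 Consequences

Jiang and Hu also verify a type checker and a slower subtyping algorithm. We derive both results here. Neither is needed for Theorem 1.1.

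### 7.1 From Subtyping to Type Checking

The checker accepts $M\Leftarrow A$ if it infers $M\Rightarrow W$ and $\mathsf{nbe}(W)\preceq\mathsf{nbe}(A)$. With contexts left implicit, inference is given by:

- $\mathsf{Ty}_i\Rightarrow\mathsf{Ty}_{i+1}$, $\ \mathsf{Nat}\Rightarrow\mathsf{Ty}_0$, $\ \mathsf{zero}\Rightarrow\mathsf{Nat}$, and $x\Rightarrow\mathsf{nbe}(A)$ for $x:A\in\Gamma$;
- $\mathsf{succ}\,M\Rightarrow\mathsf{Nat}$ if $M\Leftarrow\mathsf{Nat}$;
- $\Pi(x{:}A).B\Rightarrow\mathsf{Ty}_{\max(i,j)}$ if $A\Rightarrow\mathsf{Ty}_i$ and $B\Rightarrow\mathsf{Ty}_j$;
- $\lambda(x{:}A).M\Rightarrow\Pi(x{:}\mathsf{nbe}(A)).W$ if $A\Rightarrow\mathsf{Ty}_i$ and $M\Rightarrow W$;
- $M\,N\Rightarrow\mathsf{nbe}(W[N])$ if $M\Rightarrow\Pi(x{:}V).W$ and $N\Leftarrow V$;
- $\mathsf{rec}(x.A,M_z,yr.M_s,N)\Rightarrow\mathsf{nbe}(A[N])$ if $A\Rightarrow\mathsf{Ty}_i$ and the other components check against the types in the typing rule.

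**Corollary 7.1.** *If $A$ is a type in $\Gamma$ and $M$ contains no explicit substitution, then $\Gamma\vdash M:A$ iff $M\Leftarrow A$.*

*Proof.* By induction on the algorithm, an inferred type is normal and is a type of the term, and a term that checks against a type has that type. Each case is the matching typing rule, combined with generation, Lemma 6.1(2) and Theorem 6.2.

For the converse, note that a neutral form evaluates in $\rho_\Gamma$ to a reflected neutral. So $\mathsf{nbe}$ keeps a neutral type neutral, and it preserves the head of any other normal type $W$. By Theorem 6.3, $W\subseteq\mathsf{Ty}_i$ forces $W=\mathsf{Ty}_j$ with $j\le i$. Likewise $W\subseteq\Pi(x{:}A).B$ forces $W=\Pi(x{:}W_1).W_2$, with the normalized components related by $\preceq$. Lemma 6.1(2), Theorem 6.2 and narrowing then give $A\subseteq W_1$ and $\Gamma,x{:}A\vdash W_2\subseteq B$.

Now induct on $\Gamma\vdash M:A$ to show that $M\Rightarrow W$ for some $W\subseteq A$. The two inversions give the shapes that the inference rules require, and Theorem 6.3 makes their checks succeed. The bound on $W$ uses the Π rule for abstractions, Lemma 3.1(1) for applications, and transitivity for subsumption. ∎

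### 7.2 The Renormalizing Algorithm

The relation $\Gamma\vdash W\preceq_r W'$ differs from $\preceq$ in two places. Its first rule requires $W=W'$. Its Π rule compares the output types by $\Gamma,x{:}W_1'\vdash\mathsf{nbe}_{\Gamma,x:W_1'}(W_2)\preceq_r W_2'$.

**Corollary 7.2.** *Convertible types in $\Gamma$ have identical values under $\mathsf{nbe}_\Gamma$. For types $A,B$ in $\Gamma$, we have $\Gamma\vdash A\subseteq B$ iff $\Gamma\vdash\mathsf{nbe}_\Gamma(A)\preceq_r\mathsf{nbe}_\Gamma(B)$.*

*Proof.* For the first claim, read Sec. 5 with identity in place of both $\simeq$ and $\preceq$. The lemmas persist, except that $\mathsf U_j\sqsubseteq\mathsf U_k$ now needs $j=k$. In Lemma 5.6 the two annotations agree by Comparison. Weaken Theorem 5.9(3) to Inclusion between codes, which is all that the other cases use. It holds for universes by Lemma 5.4(1), and for Π by the Inclusion paragraph of Lemma 5.6. Item (1) at $\rho_\Gamma$ now gives the claim.

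Soundness of $\preceq_r$ is the induction of Theorem 6.2, with Lemma 6.1(2) for the extra normalization.

For completeness, give $\Pi(x{:}W_1).W_2$ rank one more than the sum of the ranks of $W_1$ and $W_2$, and give other forms rank zero. The relation $\preceq$ preserves rank. Induct on the rank of $\mathsf{nbe}(B)$, and inspect the derivation of $\mathsf{nbe}(A)\preceq\mathsf{nbe}(B)$.

In the first rule, $A\approx B$ by Lemma 6.1, so the normal forms are identical. Universes are immediate. For Π, the first claim makes $\mathsf{nbe}$ idempotent, so it fixes $W_1$, $W_1'$ and $W_2'$ in their own contexts. The proof of Theorem 6.2 gives $W_1'\subseteq W_1$ and $\Gamma,x{:}W_1'\vdash W_2\subseteq W_2'$. The induction hypothesis turns these into the two required premises. ∎

## 8 Discussions

The table shows what replaces each part of the original proof of Theorem 1.1.

| Task | Jiang and Hu | This paper |
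|---|---|---|
| Verifying NbE | A PER model and a gluing model, each with realizability and a fundamental theorem | One model and Theorem 5.9 |
| Transitivity of semantic subtyping | Induction on a well-founded measure of the middle type | Chaining, Lemma 5.4(3) |
| Moving terms along subtyping | A simultaneous escape and transfer lemma | Inclusion |
| Output types in different contexts | Two bisimulation relations, three preservation results, and two lemmas linking them to the algorithm | The chain $(\star)$ |
| Ignoring annotations | Inversion of subtyping, and a mutual induction that constructs common subtypes | Lemmas 4.1(2) and 6.1(3) |

The saving comes from reusing a calculation. A verification of NbE must in any case show that reflection and reification work at Π types. Lemma 5.6 is that calculation with two tags in place of one, and the second tag is exactly what completeness needs.

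The semantic candidates in Sec. 8.1 of Jiang and Hu attach a new relation on values to each *pair* of types. They aim at a two-tag reification property like ours, but must then reconcile the new relations with transitivity and with subtyping. Once readbacks are compared by $\simeq$, no new relations are needed: Reflection lands in the PER of the supertype, and Reification starts from that of the subtype.

The original development has two things that ours lacks. It is mechanized and yields an extracted checker. Its bisimulation also applies to ill-typed terms, about which our model says nothing.

## 9 Related Work

**Contravariant Π subtyping.** The theory, both algorithms, Theorem 1.1 and the results of Sec. 7 are due to Jiang and Hu [2026]. So is the observation that narrowing a context changes only annotations. Fridlender and Pagano [2013] decide contravariant subtyping by NbE in a theory without η or annotations. Scherer and Abel [2011] study universe subtyping with η. Liu and Weirich [2026] verify an untyped procedure for unannotated terms and a weaker Π rule. Laurent et al. [2024] relate subsumptive and coercive structural subtyping.

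**Reflection and reification at different tags.** The closest precursor of Definition 5.2 is the use of type shapes by Abel, Vezzosi and Winterhalter [2017]. They exploit the fact that η-expansion needs only an approximation of the type, so that reflection and reification tolerate differing tags. We use a pair of types related by subtyping in place of shapes, and make this tolerance part of the meaning of subtyping.

**Models for NbE.** The division into a PER model and a Kripke relation appears in Abel, Coquand and Dybjer [2007] and Abel [2013]. Jang et al. [2025] and Hu [2026] follow it for covariant subtyping, and the routine cases of Theorem 5.9 come from this line of work. Merging the two arguments is not itself new. Coquand [1991] draws several metatheorems from one relation, Abel [2009] derives soundness and completeness of NbE for $F^\omega$ from one fundamental theorem, and Altenkirch and Kaposi [2017] use a single logical predicate. Packaging a semantic type with its reflection and reification follows the tradition of reducibility candidates, as in Coquand [2019].

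## 10 Conclusion

We have proved the renormalization-free subtyping algorithm sound and complete on well-formed types using one logical relation. The relation ignores annotations when it compares readbacks, and its notion of subtyping states how reflection and reification behave across two types. The two fresh variables that the algorithm introduces under a pair of Π types are then related values, and completeness follows from the fundamental theorem.

## References

- A. Abel. 2009. Typed applicative structures and normalization by evaluation for System $F^\omega$. *CSL*.
- A. Abel. 2013. *Normalization by Evaluation: Dependent Types and Impredicativity*. Habilitation thesis, LMU Munich.
- A. Abel, T. Coquand, and P. Dybjer. 2007. Normalization by evaluation for Martin-Löf type theory with typed equality judgements. *LICS*.
- A. Abel, A. Vezzosi, and T. Winterhalter. 2017. Normalization by evaluation for sized dependent types. *PACMPL* 1 (ICFP).
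- S. Allen. 1987. A non-type-theoretic definition of Martin-Löf's types. *LICS*.
- T. Altenkirch and A. Kaposi. 2017. Normalisation by evaluation for type theory, in type theory. *LMCS* 13(4).
- T. Coquand. 1991. An algorithm for testing conversion in type theory. In *Logical Frameworks*.
- T. Coquand. 2019. Canonicity and normalization for dependent type theory. *TCS* 777.
- D. Fridlender and M. Pagano. 2013. A type-checking algorithm for Martin-Löf type theory with subtyping based on normalisation by evaluation. *TLCA*.
- J. Z. S. Hu. 2026. Normalization by evaluation with substitutions as operations. arXiv:2610.21131.
- J. Jang, A. Gaulin, J. Z. S. Hu, and B. Pientka. 2025. McTT: A verified kernel for a proof assistant. *PACMPL* 9 (ICFP).
- S. Jiang and J. Z. S. Hu. 2026. Contravariant universe subtyping, formalized, mechanized. arXiv:2610.14925.
- T. Laurent, M. Lennon-Bertrand, and K. Maillard. 2024. Definitional functoriality for dependent (sub)types. *ESOP*.
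- Y. Liu and S. Weirich. 2026. Algorithmic conversion with surjective pairing: A syntactic and untyped approach. *PACMPL* 10 (POPL).
- G. Scherer and A. Abel. 2011. *Universe Subtyping in Martin-Löf Type Theory*. Technical report, LMU Munich.

## A The Remaining Declarative Rules

**Contexts.** The empty context is well-formed, and $\vdash\Gamma,x{:}A$ follows from $\vdash\Gamma$ and $\Gamma\vdash A:\mathsf{Ty}_i$. Lookup gives $x_0:A[\mathsf{wk}]\in(\Gamma,x{:}A)$, and $x_{d+1}:A[\mathsf{wk}]\in(\Gamma,y{:}B)$ whenever $x_d:A\in\Gamma$.

**Typing.** A judgment shown without a context is in $\Gamma$.

| Conclusion | Premises |
|---|---|
| $\mathsf{Ty}_i:\mathsf{Ty}_{i+1}$, $\ \mathsf{Nat}:\mathsf{Ty}_0$, $\ \mathsf{zero}:\mathsf{Nat}$ | $\vdash\Gamma$ |
| $x_d:A$ | $\vdash\Gamma$; $\ x_d:A\in\Gamma$ |
| $\mathsf{succ}\,M:\mathsf{Nat}$ | $M:\mathsf{Nat}$ |
| $\Pi(x{:}A).B:\mathsf{Ty}_i$ | $A:\mathsf{Ty}_i$; $\ \Gamma,x{:}A\vdash B:\mathsf{Ty}_i$ |
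| $\lambda(x{:}A).M:\Pi(x{:}A).B$ | $A:\mathsf{Ty}_i$; $\ \Gamma,x{:}A\vdash M:B$ |
| $M\,N:B[N]$ | $A:\mathsf{Ty}_i$; $\ \Gamma,x{:}A\vdash B:\mathsf{Ty}_i$; $\ M:\Pi(x{:}A).B$; $\ N:A$ |
| $\mathsf{rec}(x.A,M_z,yr.M_s,N):A[N]$ | $\Gamma,x{:}\mathsf{Nat}\vdash A:\mathsf{Ty}_i$; $\ M_z:A[\mathsf{zero}]$; $\ \Gamma,y{:}\mathsf{Nat},r{:}A\vdash M_s:A[\mathsf{wk}\circ\mathsf{wk},\mathsf{succ}\,y]$; $\ N:\mathsf{Nat}$ |
| $M[\sigma]:A[\sigma]$ | $\sigma:\Theta$; $\ \Theta\vdash M:A$ |
| $\mathsf{id}:\Gamma$ | $\vdash\Gamma$ |
| $\Gamma,x{:}A\vdash\mathsf{wk}:\Gamma$ | $\vdash\Gamma,x{:}A$ |
| $\sigma\circ\delta:\Theta'$ | $\delta:\Theta$; $\ \Theta\vdash\sigma:\Theta'$ |
| $(\sigma,M):(\Theta,x{:}A)$ | $\sigma:\Theta$; $\ \Theta\vdash A:\mathsf{Ty}_i$; $\ M:A[\sigma]$ |

**Conversion** is symmetric and transitive. Every row but the first has a congruence rule, in which the premises on immediate subexpressions become equations and the type is that of the left side. The congruences for Π, λ and $\mathsf{rec}$ also retain the typing premise on $A$.

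The axioms follow, with $R(N)=\mathsf{rec}(x.A,M_z,yr.M_s,N)$ and $C$ ranging over $\mathsf{Ty}_i,\mathsf{Nat},\mathsf{zero}$.

$$\begin{gathered}
(\lambda(x{:}A).M)\,N\approx M[N]\qquad M\approx\lambda(x{:}A).M[\mathsf{wk}]\,x_0\\
R(\mathsf{zero})\approx M_z\qquad R(\mathsf{succ}\,N)\approx M_s[\mathsf{id},N,R(N)]\\
C[\sigma]\approx C\qquad(\mathsf{succ}\,M)[\sigma]\approx\mathsf{succ}\,(M[\sigma])\qquad(M\,N)[\sigma]\approx M[\sigma]\,N[\sigma]\\
(\Pi(x{:}A).B)[\sigma]\approx\Pi(x{:}A[\sigma]).B[\mathsf q\sigma]\qquad(\lambda(x{:}A).M)[\sigma]\approx\lambda(x{:}A[\sigma]).M[\mathsf q\sigma]\\
R(N)[\sigma]\approx\mathsf{rec}(x.A[\mathsf q\sigma],M_z[\sigma],yr.M_s[\mathsf{qq}\sigma],N[\sigma])\\
x_0[\sigma,M]\approx M\qquad x_{d+1}[\sigma,M]\approx x_d[\sigma]\qquad x_d[\mathsf{wk}]\approx x_{d+1}\\
M[\mathsf{id}]\approx M\qquad M[\sigma\circ\delta]\approx M[\sigma][\delta]\\
\mathsf{id}\circ\sigma\approx\sigma\qquad\sigma\circ\mathsf{id}\approx\sigma\qquad(\sigma\circ\delta)\circ\delta'\approx\sigma\circ(\delta\circ\delta')\\
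(\sigma,M)\circ\delta\approx(\sigma\circ\delta,M[\delta])\qquad\mathsf{wk}\circ(\sigma,M)\approx\sigma\qquad\sigma\approx(\mathsf{wk}\circ\sigma,x_0[\sigma])
\end{gathered}$$

The η axiom has the first three premises of the application rule, and the last axiom assumes $\sigma:(\Theta,x{:}A)$. Every other axiom assumes what the table needs to type its left side, omitting context well-formedness where the other premises imply it.

The type of an axiom is that of its left side, with five simplifications. The types $\mathsf{Ty}_i[\sigma]$, $\mathsf{Nat}[\sigma]$, $B[N][\sigma]$, $A[\mathsf{wk}][\sigma,M]$ and $A[\mathsf{id}]$ produced by the table are written $\mathsf{Ty}_i$, $\mathsf{Nat}$, $B[\sigma,N[\sigma]]$, $A[\sigma]$ and $A$.
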